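\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\GS}{\mathcal{G}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\bf The entanglement cost of violating the Shannon capacity of metric graphs with a fixed gate set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bri\"et, Buhrman and Gijswijt found graphs $H_n$ on $n$-bit strings for which about $\log n$ ebits per channel use raise the zero-error capacity by about $0.189n$ bits.
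We determine what this gain costs when the protocol must be carried out exactly, by finite circuits of any size over a fixed gate set.
Let $n=4m-1$, where $m\ge13$ is a power of an odd prime~$p$, and consider the channel that outputs an edge of $H_n$ containing its input.
With Clifford+$T$ gates, each ebit buys exactly one bit of capacity, until the full entangled capacity is reached.
The entanglement needed is thus exponentially larger than with arbitrary gates.
The same formula holds for every inverse-closed gate set containing Clifford+$T$, unless some circuit over it accepts with probability exactly $1/p$. In that case $\log(n+1)$ shared qubits per use suffice.
For a finite gate set, this exception occurs for only finitely many~$p$.
\end{abstract}

\section{Introduction}

Two inputs of a noisy channel are confusable if they can produce the same output. The confusable pairs form the edges of a graph $G$, and the codes of length $k$ that never cause an error are the independent sets of the strong power $G^{\boxtimes k}$. Their growth rate
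\[
\Theta(G)=\sup_k \alpha(G^{\boxtimes k})^{1/k}
\]
is the \emph{Shannon capacity} of $G$~\cite{Shannon}. Allowing the sender and receiver to share an entangled state gives the \emph{entangled capacity} $\Theta_q(G)$ of Cubitt, Leung, Matthews and Winter~\cite{CLMW}. Leung, Man\v{c}inska, Matthews, Ozols and Roy~\cite{LMMOR} proved that the two can differ.

Bri\"et, Buhrman and Gijswijt~\cite{BBG} obtained a large separation for the graph $H_n$. Its vertices are the $n$-bit strings of even weight, and two of them are adjacent when their Hamming distance is $(n+1)/2$. Their theorem applies when $n=4p-1$ for an odd prime $p$ and a Hadamard matrix of size $4p$ exists. Bri\"et, Buhrman, Laurent, Piovesan and Scarpa~\cite{BBLPS} later made the family provably infinite. The protocol of~\cite{BBG} is very economical. It spends one maximally entangled state of dimension $n+1$ per channel use, which is $\log(n+1)$ ebits, and it gains about $0.189n$ bits.

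That protocol, however, uses operations tailored to the prime $p$, whereas a quantum computer has a fixed finite set of gates. For most purposes this does not matter, because a universal gate set approximates every unitary. In zero-error communication an approximation is not enough.

The same difficulty is well known in exact quantum computation~\cite{ADH}. Fourier transforms of all orders can be implemented exactly with gates that depend on the order~\cite{MZ}, but not with one finite gate set~\cite{NO}. Such a statement rules out a particular circuit and leaves open whether the task can be done in another way. Recent work shows that it often can: fixed gate sets suffice for exact factoring~\cite{OpenAI}, and one gate set can simulate many others with perfect completeness~\cite{Rudolph}. For zero-error communication, Man\v{c}inska~\cite{Mancinska} showed that the choice of shared state matters for a single channel use. We know of no earlier result on how the capacity depends on the gates.

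Here we determine this dependence for the graphs of~\cite{BBG}, for all primes $p\ge13$. Clifford+$T$ gates still attain the full entangled capacity, but they need exponentially more entanglement to do so. Neither long blocks nor large circuits remove this cost.

\section{Our results}

By a \emph{gate set} we mean a set of unitaries on qubits that is closed under inverses and contains the Clifford+$T$ gates. Every finite set of gates is contained in a finite gate set. A gate set $\GS$ \emph{has a $1/p$-coin} if some circuit over $\GS$, run on the all-zeroes input, accepts with probability exactly $1/p$.

The \emph{edge channel} of a graph outputs a random edge containing its input. We write $\Theta_\GS(G,E)$ for the zero-error capacity of this channel when the shared state is prepared, and all measurements are made, by finite circuits over $\GS$, and the receiver holds at most $E$ qubits of the shared state per channel use. Section~\ref{sec:model} has the formal definition. Logarithms are in base~2.

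\begin{theorem}\label{thm:main}
Let $m\ge13$ be a power of an odd prime $p$, let $n=4m-1$ and let $\GS$ be a gate set.
\begin{enumerate}
\item If $\GS$ has no $1/p$-coin, then for every $E\ge0$,
\[
\Theta_\GS(H_n,E)=\min\big\{2^E\,\Theta(H_n),\ \Theta_q(H_n)\big\}.
\]
\item If $\GS$ has a $1/p$-coin, then $\Theta_\GS(H_n,E)=\Theta_q(H_n)$ for every $E\ge\log(n+1)$.
\end{enumerate}
\end{theorem}

No assumption on Hadamard matrices is needed. Clifford+$T$ has no $1/p$-coin for any odd prime $p$, and a finite gate set has one for only finitely many primes (Proposition~\ref{prop:finite}). This gives the following.

\begin{corollary}\label{cor:finite}
Let $\GS$ be a finite gate set. For every sufficiently large prime $p$ and $n=4p-1$, the least $E$ with $\Theta_\GS(H_n,E)=\Theta_q(H_n)$ is
\[
\log\frac{\Theta_q(H_n)}{\Theta(H_n)}=\Big(\frac34\log3-1\Big)n-O(\log n)\approx0.189\,n .
\]
\end{corollary}

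The theorem also separates two fixed universal gate sets. On the graphs with $n=4\cdot3^s-1$, Clifford+$T$ needs a linear number of ebits per use to reach the entangled capacity. After adding the one-qubit gate $\frac1{\sqrt3}\big(\begin{smallmatrix}1&\sqrt2\\ \sqrt2&-1\end{smallmatrix}\big)$, a logarithmic number suffices.

Three features of the model deserve comment.
First, circuits must be finite, as is usual in exact computation. A loop that only terminates with probability one can make a $1/p$-coin out of fair coins, and our upper bound does not cover such loops.
Second, the choice of the edge channel matters only for the receiver's circuits. If the receiver may use arbitrary measurements, then Theorem~\ref{thm:main} holds for every channel with confusability graph $H_n$.
Third, a few extra gates do not help. Adding $o(k)$ gates from any other fixed finite set to Clifford+$T$ codes of length $k$ leaves the formula unchanged (Proposition~\ref{prop:robust}).

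We deduce Theorem~\ref{thm:main} from four lemmas. For the rest of the paper, $m$ is a power of an odd prime $p$, and
\[
n=4m-1,\qquad N=n+1,\qquad B=\sum_{i=0}^{m-1}\binom ni,\qquad Q=\frac{2^{n-1}}{N},\qquad \kappa=\frac QB .
\]
A \emph{$(k,e,M)$-code} sends one of $M$ messages without error, using the channel $k$ times and giving the receiver $e$ qubits of the shared state. Implicit constants in bounds involving $k$ may depend on~$n$.

\begin{lemma}\label{lem:values}
We have $\Theta(H_n)=B$ and $\Theta_q(H_n)=Q$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $m\ge13$, and let $k\ge1$ and $0\le e\le k\log\kappa$ be integers. The edge channel of $H_n$ has a $\big(k+O(\sqrt k),\,e,\,2^eB^k\big)$-code over Clifford+$T$ whose shared state consists of $e$ EPR pairs.
\end{lemma}

\begin{lemma}\label{lem:coinlower}
If $\GS$ has a $1/p$-coin, then for every $k\ge1$ the edge channel of $H_n$ has a $\big(k+O(\sqrt k),\,\lceil k\log N\rceil,\,\lfloor Q^k\rfloor\big)$-code over $\GS$.
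\end{lemma}

\begin{lemma}\label{lem:upper}
If $\GS$ has no $1/p$-coin, then every $(k,e,M)$-code over $\GS$, for any channel with confusability graph $H_n$, satisfies $M\le2^eB^k$. This remains true if the receiver may use arbitrary measurements.
\end{lemma}

The upper bound in part~1 follows from Lemmas~\ref{lem:values} and~\ref{lem:upper}, together with $\Theta_\GS\le\Theta_q$. For the lower bounds, we may pad the codes of Lemmas~\ref{lem:lower} and~\ref{lem:coinlower} to length at least $k+1$. Taking $e=\lfloor k\min\{E,\log\kappa\}\rfloor$ in Lemma~\ref{lem:lower} and letting $k$ grow completes part~1. Lemma~\ref{lem:coinlower} gives part~2. The estimate in Corollary~\ref{cor:finite} follows from Stirling's formula.

The new content is in Lemmas~\ref{lem:lower} and~\ref{lem:upper}. The other two combine known methods, which we credit where they are used. We do not know whether part~1 extends to $m\le11$, or whether the rate $\log(n+1)$ in part~2 is optimal.

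\section{The entangled capacity over a gate set}\label{sec:model}

A \emph{$\GS$-circuit} is a finite product of gates from $\GS$, each applied to some of the qubits. A \emph{$\GS$-measurement} appends qubits in the state $\ket0$, applies a $\GS$-circuit, measures all qubits in the standard basis and returns a function of the result. We impose no bound on the size of a circuit and no uniformity condition.

A procedure with boundedly many steps may also use intermediate measurements and choose gates according to their outcomes. To put it in the above form, replace each measurement by a CNOT onto a fresh qubit. To apply a gate only when a condition holds, conditionally swap its targets with fresh qubits, apply the gate to those, and conditionally swap back.

\begin{definition}\label{def:code}
Consider a channel with input set $V$. A \emph{$(k,e,M)$-code over $\GS$} consists of the following.
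\begin{enumerate}
\item A state prepared from $\ket{0\cdots0}$ by a $\GS$-circuit. The receiver holds $e$ of its qubits and the sender holds the others.
\item For each message $i\in\{1,\dots,M\}$, a $\GS$-measurement on the sender's qubits. Its outcome lies in $V^k$ and is sent through the channel.
\item For each output word of the channel, a $\GS$-measurement on the receiver's qubits. Its outcome must equal the message with certainty.
\end{enumerate}
For a graph $G$ without isolated vertices, $\Theta_\GS(G,E)$ is the supremum of $M^{1/k}$ over all such codes for the edge channel of $G$ with $e\le Ek$.
\end{definition}

Fix a code for a channel with confusability graph $G$. Let $\rho_i^u$ be the receiver's unnormalized state when the message is $i$ and the sender's outcome is $u\in V^k$. This is a positive semidefinite matrix of size $2^e$, and $\sum_u\rho_i^u$ does not depend on $i$. Perfectly distinguishable states have orthogonal supports, so
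\begin{equation}\label{eq:orth}
\sum_u\Tr\rho_i^u=1,\qquad\quad \rho_i^u\rho_j^v=0\quad\text{if $i\ne j$ and $u,v$ are equal or adjacent in $G^{\boxtimes k}$.}
\end{equation}
These are the conditions that define $\Theta_q(G)$~\cite{CLMW,BBG}, so $\Theta_\GS(G,E)\le\Theta_q(G)$. Conversely, they allow a receiver with arbitrary measurements to decode on any channel with confusability graph~$G$.

\section{Preliminaries}

\paragraph{Notation.}
\begin{itemize}
\item We write $d(x,y)$ for the Hamming distance between strings $x$ and $y$.
\item We write $\Phi_N=N^{-1/2}\sum_{z=0}^{N-1}\ket z\ket z$, where each register consists of $\lceil\log N\rceil$ qubits. An EPR pair is a copy of $\Phi_2$.
\item A \emph{dyadic} number is an element of $\Z[1/2]$.
\end{itemize}

\paragraph{The graph $H_n$.}
For a vertex $x$, put $f(x)=\big(1,(-1)^{x_1},\dots,(-1)^{x_n}\big)$, with coordinates indexed by $0,\dots,N-1$. If $x$ and $y$ are adjacent, then $f(x)$ and $f(y)$ differ in exactly $N/2$ coordinates.

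Following Frankl~\cite{Frankl}, consider the vertices of weight at most $m-1$ or at least $n-m+1$. Any two of them have distance at most $2m-2$ or at least $2m+1$, so they form an independent set. Exactly one of $i$ and $n-i$ is even, so this set has size $B$. One use of the channel can therefore carry one of $B$ symbols, and in particular one bit, without entanglement.

\paragraph{Some facts about gate sets.}
Giles and Selinger~\cite{GS} proved that every unitary on qubits with entries in $\Z[1/\sqrt2,\sqrt{-1}]$ has an exact Clifford+$T$ circuit, using one extra qubit that starts and ends in~$\ket0$. We need this only for signed permutation matrices. Thus every gate set can relabel basis states, change their signs, and write any function of a basis state into fresh qubits.

Call a number a \emph{$\GS$-probability} if it is the probability of an outcome of some $\GS$-measurement on $\ket{0\cdots0}$. These numbers include $0$, $1/2$ and $1$. They are closed under products, under $a\mapsto1-a$, and under convex combinations with dyadic weights. Their integer linear combinations therefore form a ring of real numbers, which we denote by $R_\GS$.

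\begin{proposition}\label{prop:coin}
If $1/p\in R_\GS$, then $b/p$ is a $\GS$-probability for every integer $0<b<p$. In particular, $\GS$ has a $1/p$-coin if and only if $1/p\in R_\GS$.
\end{proposition}

\begin{proof}
Using $-a=(1-a)-1$, we can write $1/p=a_1+\dots+a_r-s$ with $\GS$-probabilities $a_i$ and an integer $s\ge0$. Take a dyadic number $c<b/p$ and put $\delta=b-cp$, which is positive and dyadic. Then
\[
\frac bp=c+\frac\delta p=(c-s\delta)\cdot1+\delta a_1+\dots+\delta a_r .
\]
As $c$ tends to $b/p$, the number $\delta$ tends to $0$. For $c$ close enough to $b/p$, the weights on the right are nonnegative and have sum less than $1$. Hence $b/p$ is a dyadic convex combination of $0,1,a_1,\dots,a_r$.
\end{proof}

\begin{proposition}\label{prop:finite}
A finite gate set has a $1/p$-coin for only finitely many primes $p$. Clifford+$T$ has one for no odd prime.
\end{proposition}

\begin{proof}
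The ring $R_\GS$ lies in the ring $S$ generated by the entries of the gates and their complex conjugates. Since $S$ is finitely generated, Hilbert's Nullstellensatz, applied to $S\otimes\Q$, gives a ring homomorphism from $S$ to a number field. Choose a positive integer $D$ such that $D$ times the image of each generator is an algebraic integer. If $1/p\in S$, then $D^a/p$ is an algebraic integer for some $a$, and so $p$ divides $D$. For Clifford+$T$ we can take $D=2$.
\end{proof}

\section{Lower bounds on the capacity}

In this section we prove Lemmas~\ref{lem:lower} and~\ref{lem:coinlower}. The channel is the edge channel of $H_n$ throughout. We first show that Clifford+$T$ measurements are enough if copies of $\Phi_N$ are supplied for free. The proof uses remote state preparation~\cite{RSP}, with its classical messages sent through the channel itself. This use of remote state preparation is due to~\cite{BBLPS}.

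\begin{proposition}\label{prop:qudits}
Let $k\ge1$ and $0\le\ell\le k$. Parties who share $\ell$ copies of $\Phi_N$ can send any element of an agreed set of size at most $\kappa^\ell B^k$, using Clifford+$T$ measurements and $k+O(\sqrt k)$ channel uses. The implicit constant does not depend on $\ell$.
\end{proposition}

\begin{proof}
Let $b=\lceil\sqrt k\rceil$ and $h=\lceil b\log N\rceil$. Fix an injection $s$ from $\{0,\dots,N-1\}^b$ to $\{0,1\}^h$. We first describe one round, which consumes $b$ copies of $\Phi_N$. In it the sender transmits an arbitrary word $(x_1,\dots,x_b)$ of vertices and obtains an $h$-bit \emph{key}. The receiver can recover the word once he knows the key.

The shared state is proportional to $\sum_z\ket z\ket z$, where $z=(z_1,\dots,z_b)$. The sender multiplies $\ket z$ by the sign $\prod_tf(x_t)_{z_t}$ and relabels it as $\ket{s(z)}$. She applies a Hadamard gate to each of these $h$ qubits and measures them. The result $c\in\{0,1\}^h$ is the key. The receiver's state is now proportional to
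\[
\sum_z(-1)^{c\cdot s(z)}\prod_{t=1}^bf(x_t)_{z_t}\,\ket z .
\]
Knowing $c$, he removes the signs $(-1)^{c\cdot s(z)}$. His $t$-th register is then in the state $f(x_t)/\sqrt N$.

The channel has given him an edge $\{y,y'\}$ containing $x_t$. In the $t$-th register he multiplies $\ket w$ by $f(y)_w$. He then relabels $w$ as a pair $(a,\beta)$, with $0\le a<N/2$ and $\beta\in\{0,1\}$, so that $\beta=0$ exactly when $f(y)_w=f(y')_w$. The qubit $\beta$ is in the state $(\ket0+\ket1)/\sqrt2$ if $x_t=y$, and $(\ket0-\ket1)/\sqrt2$ if $x_t=y'$. A Hadamard gate and a measurement reveal $x_t$.

The parties perform $L=\lfloor\ell/b\rfloor$ rounds. A word of $b$ vertices encodes $b(n-1)\ge h$ bits. In each round, $h$ of these bits are reserved for the key of the previous round and the others carry data. The last key is sent without entanglement in $h$ further uses. The receiver decodes the rounds from last to first. The number of data bits is
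\[
L\big(b(n-1)-h\big)\ \ge\ L(b\log Q-1)\ \ge\ \ell\log Q-O(\sqrt k).
\]
Another $k-\ell$ uses carry one of $B$ symbols each, and $O(\sqrt k)$ more make up the missing bits. In total, at least $Q^\ell B^{k-\ell}=\kappa^\ell B^k$ messages can be sent.
\end{proof}

It remains to obtain copies of $\Phi_N$. With a $1/p$-coin they can be prepared by exact amplitude amplification, as in~\cite{MZ}.

\begin{proof}[Proof of Lemma~\ref{lem:coinlower}]
Choose $a$ with $2^{a-1}<p<2^a$. By Proposition~\ref{prop:coin}, some $\GS$-circuit accepts with probability $2^{a-2}/p$. Let $U$ run this circuit and, on $a$ other qubits, prepare the uniform superposition of all $0\le z<2^a$. Put $\psi=U\ket0$. Let $\Pi$ project onto the basis states in which the circuit accepts and $z<p$. Then $\|\Pi\psi\|^2=1/4$, and so
\[
U\big(2\ket0\bra0-I\big)U^{-1}(I-2\Pi)\psi=\psi-(I-2\Pi)\psi=2\Pi\psi .
\]
The left side is prepared by a $\GS$-circuit. The right side is the tensor product of $p^{-1/2}\sum_{z<p}\ket z$ with a state of the other qubits, which the sender keeps and ignores.

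The only prime factors of $N^k$ are $2$ and $p$. By taking several copies of this state and of $(\ket0+\ket1)/\sqrt2$ and relabeling, we get the uniform superposition of all $0\le z<N^k$ on $\lceil k\log N\rceil$ qubits. CNOT gates copy $z$ into the receiver's register. Up to local relabeling, the resulting state consists of $k$ copies of $\Phi_N$. Now apply Proposition~\ref{prop:qudits} with $\ell=k$.
\end{proof}

Without a $1/p$-coin we start from $e$ EPR pairs. As in entanglement concentration~\cite{BBPS}, the sender can cut the $2^e$ basis states into groups of size $N^k$ and measure which group she holds. Since $p$ does not divide $2^e$, some basis states are left over. However unlikely they are, a zero-error code has to succeed on them too. Our idea is to let the position of the leftover states depend on the message. Then an outcome that yields little entanglement tells the receiver a large part of the message.

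\begin{proposition}\label{prop:cut}
Suppose that the parties share $e$ EPR pairs and that the sender holds an integer $0\le j<2^e$. For every $k\ge1$ there is a Clifford+$T$ protocol in which the sender communicates one of $2(k+1)$ labels, and which always ends as follows.
\begin{enumerate}
\item Both parties know a number $\ell\in\{0,\dots,k\}$, and they share $\ell$ copies of $\Phi_N$.
\item If $\ell<k$, then both know the same set of $N^{\ell+1}$ integers, and this set contains $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $0\le\ell\le k$, a \emph{block of level $\ell$} is a set $\{aN^\ell,\dots,(a+1)N^\ell-1\}$ with $a\ge0$ an integer. Any two blocks are nested or disjoint. A block of level $\ell<k$ lies in a unique block of level $\ell+1$, its \emph{parent}.

We partition $\{0,\dots,2^e-1\}$ into cells. The \emph{left cells} are $\{j\}$ and the maximal blocks contained in $\{0,\dots,j-1\}$. The parent of any left cell of level less than $k$ contains $j$. This is clear for $\{j\}$. For the other cells, maximality shows that the parent is an interval containing both a number below $j$ and a number that is at least $j$.

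For the numbers above $j$ we use the reflection $r(z)=2^e-1-z$. The \emph{right cells} are the images under $r$ of the maximal blocks contained in $\{0,\dots,r(j)-1\}$. If such a block has level less than $k$, then its parent contains $r(j)$, so the reflected parent contains $j$.

The shared state is $2^{-e/2}\sum_z\ket z\ket z$. The sender writes the name of the cell containing $z$ into fresh qubits and measures them. If the result is a cell $C$ of level $\ell$, the shared state becomes
\[
N^{-\ell/2}\sum_{z\in C}\ket z\ket z .
\]
Her label consists of $\ell$ and of whether $C$ is a left or a right cell. Accordingly, the receiver computes and measures $\lfloor z/N^\ell\rfloor$ or $\lfloor r(z)/N^\ell\rfloor$. This number is constant on $C$, so the state is not disturbed. Together with the label, it determines $C$.

Both parties now relabel the elements of $C$, in increasing order, by the strings in $\{0,\dots,N-1\}^\ell$. This gives $\ell$ copies of $\Phi_N$. If $\ell<k$, then the parent or reflected parent is the required set.
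\end{proof}

For $\ell<k$, raising $\ell$ by one multiplies the number of candidates for $j$ by $N$. It also multiplies the number of messages in Proposition~\ref{prop:qudits} by $\kappa$. We therefore need the following inequality.

\begin{proposition}\label{prop:kappa}
If $m\ge13$, then $\kappa\ge N$.
\end{proposition}

\begin{proof}
For $1\le i\le m-1$ we have $\binom n{i-1}\le\frac13\binom ni$. Hence $B\le\frac32\binom{4m-1}{m-1}=\frac38\binom{4m}m$, and
\[
\frac N\kappa=\frac{16m^2B}{2^{4m-2}}\le g(m),\qquad\text{where}\quad g(m)=\frac{24m^2}{16^m}\binom{4m}m .
\]
From $\binom{52}{13}=635013559600$ we get $g(13)<0.58$. For every integer $t\ge13$,
\[
\frac{g(t+1)}{g(t)}=\Big(1+\frac1t\Big)^2\,\frac{(4t+1)(4t+2)(4t+3)}{4\,(3t+1)(3t+2)(3t+3)}\le\Big(\frac{14}{13}\Big)^2\frac{16}{27}<1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
The messages are the pairs $(j,w)$ with $0\le j<2^e$ and $1\le w\le B^k$. The sender runs the protocol of Proposition~\ref{prop:cut} on $j$ and transmits its label in the first $\lceil\log(2k+2)\rceil$ channel uses. The parties then share $\ell$ copies of $\Phi_N$ and agree on a set of candidates for the message.

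If $\ell=k$, this set has size $2^eB^k\le\kappa^kB^k$. If $\ell<k$, then by Proposition~\ref{prop:kappa} it has size at most
\[
N^{\ell+1}B^k\le N\kappa^\ell B^k .
\]
In both cases, Proposition~\ref{prop:qudits} and a constant number of further bits let the sender identify the message within the set. We pad all branches to a common length $k+O(\sqrt k)$.

The sender's actions never depend on the receiver's, and the two act on different qubits. The receiver may therefore postpone all his operations until the transmission is complete, as Definition~\ref{def:code} requires.
\end{proof}

\section{Upper bounds on the capacity}

In this section we prove Lemmas~\ref{lem:upper} and~\ref{lem:values}. The method is to reduce an entire protocol modulo $p$ and then apply the rank argument of Haemers~\cite{Haemers}. Quantum-like computation with modular amplitudes was studied by de Beaudrap~\cite{dB}.

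The probabilities of the sender's outcomes add up to $1$, so at least one of them is nonzero modulo~$p$. The proof uses only that outcome, however unlikely it is. Part~2 of the next proposition is not needed for Theorem~\ref{thm:main}. It adapts the proof of the complex Haemers bound by Li and Zuiddam~\cite{LZ}, and shows that protocols of the form used in~\cite{LMMOR,BBG} cannot beat the rank bound at all.

\begin{proposition}\label{prop:rank}
Let $G=(V,E)$ be a graph. Let $A:V\times V\to\F_p$ be a matrix of rank at most $r$, with $A(x,x)=1$ for all $x$ and $A(x,y)=0$ for distinct non-adjacent $x,y$. Let $\GS$ have no $1/p$-coin. Consider a $(k,e,M)$-code over $\GS$ for a channel with confusability graph $G$, in which the receiver may use arbitrary measurements.
\begin{enumerate}
\item We have $M\le2^er^k$.
\item If the shared state consists of $e$ EPR pairs and the sender's measurements on her $e$ qubits are projective, then $M\le r^k$.
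\end{enumerate}
\end{proposition}

\begin{proof}
We first show that the matrices $\rho_i^u$ have entries in $S=R_\GS+\sqrt{-1}\,R_\GS$. Let $P$ be a Pauli operator on $e$ qubits. Prepare the shared state, perform the sender's $i$-th measurement, and measure $P$ on the receiver's qubits with a Clifford circuit. Then $\Tr(P\rho_i^u)$ is the probability of the outcome $(u,+1)$ minus that of $(u,-1)$, so it lies in $R_\GS$. The claim follows from $\rho_i^u=2^{-e}\sum_P\Tr(P\rho_i^u)P$.

The real elements of the ring $S$ are those of $R_\GS$. By Proposition~\ref{prop:coin}, $p$ is therefore not invertible in $S$, and so it lies in a maximal ideal. The quotient is a field $F$ of characteristic $p$. We now regard all matrices as matrices over $F$, where the identities~\eqref{eq:orth} still hold.

For each message $i$, choose a word $u_i$ with $\Tr\rho_i^{u_i}\ne0$ in $F$, and write $\sigma_i=\rho_i^{u_i}$. Nilpotent matrices have trace zero, so $\sigma_i^2\ne0$. Hence $\sigma_i$ has a row $a_i$ and a column $b_i$ with $a_ib_i\ne0$. Define the $M\times M$ matrix
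\[
W(i,j)=A^{\otimes k}(u_i,u_j)\cdot a_ib_j .
\]
Its diagonal entries are nonzero. Let $i\ne j$. If $u_i$ and $u_j$ are distinct and non-adjacent in $G^{\boxtimes k}$, then the first factor vanishes. Otherwise $\sigma_i\sigma_j=0$ by~\eqref{eq:orth}, and the second factor vanishes. So $W$ has rank $M$. On the other hand, $W$ is the entrywise product of matrices of ranks at most $r^k$ and $2^e$. This proves part~1.

In part~2, the matrices $P_i^u=2^e\rho_i^u$ are, for each $i$, mutually orthogonal projections with sum $I$. Together with~\eqref{eq:orth}, this gives over $F$
\[
\sum_{u,v}A^{\otimes k}(u,v)\,P_i^uP_j^v=\begin{cases}I&\text{if }i=j,\\0&\text{if }i\ne j.\end{cases}
\]
Thus the identity matrix of size $2^eM$ factors through $A^{\otimes k}\otimes I$, whose rank is at most $2^er^k$.
\end{proof}

For $H_n$, a suitable matrix comes from the polynomial method of Frankl and Wilson~\cite{FW}, as in~\cite{Frankl,BBG,BBLPS}. We recall the argument.

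\begin{lemma}\label{lem:fw}
There is an integer matrix $A$, indexed by the vertices of $H_n$, whose rank over $\Q$ is at most $B$, such that $A(x,x)=1$ for all $x$ and $p$ divides $A(x,y)$ for all distinct non-adjacent $x,y$.
\end{lemma}

\begin{proof}
Put
\[
A(x,y)=\binom{d(x,y)-1}{m-1}=\frac1{(m-1)!}\prod_{i=1}^{m-1}\big(d(x,y)-i\big).
\]
Since $m$ is odd, $A(x,x)=1$. For $x\ne y$, Lucas's theorem shows that $p$ divides $A(x,y)$ unless $m$ divides $d(x,y)$. The distance is even and lies strictly between $0$ and $4m$, so the only exception is $d(x,y)=2m$, which means that $x$ and $y$ are adjacent. Finally, each row of $A$ is a polynomial of degree at most $m-1$ in $y\in\{0,1\}^n$. These functions form a space of dimension $B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Reducing an integer matrix modulo $p$ does not increase its rank. Apply part~1 of Proposition~\ref{prop:rank} to the matrix of Lemma~\ref{lem:fw}.
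\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:values}]
We have already seen an independent set of size $B$. Lemma~\ref{lem:upper}, applied to Clifford+$T$ with $e=0$, gives $\Theta(H_n)\le B$. Proposition~\ref{prop:qudits} with $\ell=k$ gives $\Theta_q(H_n)\ge Q$.

For the remaining inequality we use that $\Theta_q$ is at most the Lov\'asz number $\vartheta$~\cite{Beigi,DSW}. For a $\Delta$-regular graph with vertex set $V$ and least eigenvalue $\lambda$, we have $\vartheta\le-\lambda|V|/(\Delta-\lambda)$~\cite[Theorem~9]{Lovasz}. So it suffices to show that $\lambda=-\Delta/n$ for $H_n$. The computation is the usual one for the orthogonality graph~\cite{GN}.

The graph $H_n$ is a Cayley graph of the group of even-weight strings. The characters of this group are indexed by the sets $T\subseteq\{1,\dots,n\}$ of even size $2j$, where $0\le j\le N/2-1$. The eigenvalue of $T$ is $\Delta$ times the average of $(-1)^{|T\cap Z|}$ over all $Z\subseteq\{1,\dots,n\}$ of size $N/2$. Complementing $Z$ in $\{1,\dots,N\}$ preserves this sign, so we may average over all subsets of $\{1,\dots,N\}$ of size $N/2$. By symmetry we may instead fix $Z$ and average over $T$. Reading off the coefficient of $t^{2j}$ in $(1-t)^{N/2}(1+t)^{N/2}$ gives the eigenvalue $(-1)^jr_j\Delta$, where
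\[
r_j=\binom{N/2}j\Big/\binom N{2j}.
\]
The ratio $r_{j+1}/r_j=(2j+1)/(N-2j-1)$ increases with $j$, and $r_1=r_{N/2-1}=1/n$. Hence $r_j\le1/n$ for $1\le j\le N/2-1$, and the least eigenvalue is $-\Delta/n$.
\end{proof}

We finish by showing that the bound of Lemma~\ref{lem:upper} changes little if a Clifford+$T$ code uses a few other gates.

\begin{proposition}\label{prop:robust}
For every finite set $\mathcal F$ of gates there is a constant $C$, depending only on $\mathcal F$ and $p$, with the following property. Consider a $(k,e,M)$-code for a channel with confusability graph $H_n$. Suppose that for each message, the preparation circuit and the sender's circuit together consist of Clifford+$T$ gates and at most $g$ gates from $\mathcal F$. Then
\[
M\le2^eB^k\sum_{0\le s\le Cg}\binom ks2^{ns}.
\]
In particular, if $g=o(k)$, then $M\le2^{e+o(k)}B^k$.
\end{proposition}

\begin{proof}
Extend the $p$-adic absolute value to a non-archimedean absolute value $|\cdot|_p$ on $\C$, for example through a field isomorphism from $\C$ to the algebraic closure of $\Q_p$. Since $p$ is odd, the entries of the Clifford+$T$ gates and their complex conjugates have absolute value at most $1$. Choose an integer $c\ge0$ such that the entries of the gates in $\mathcal F$ and their conjugates have absolute value at most $p^c$. Then every entry of every $\rho_i^u$ has absolute value at most $p^{2cg}$. Put $C=4c$.

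By~\eqref{eq:orth}, for each $i$ some matrix $\sigma_i=\rho_i^{u_i}$ satisfies $|\Tr\sigma_i|_p\ge1$. Then $\sigma_i$, and hence $\sigma_i^2$, has an eigenvalue of absolute value at least $1$. For a non-archimedean absolute value, no eigenvalue of a matrix exceeds its largest entry. So $\sigma_i$ has a row $a_i$ and a column $b_i$ with $|a_ib_i|_p\ge1$. Also, $|a_ib_j|_p\le p^{Cg}$ for all $i,j$.

Take $A$ from Lemma~\ref{lem:fw} and replace its entries at distinct non-adjacent pairs by $0$. The result has the form $A+pD$ with $D$ an integer matrix. Expanding the tensor power gives
\[
(A+pD)^{\otimes k}=X+p^{Cg+1}Y,
\]
where $X$ collects the terms with at most $Cg$ factors $pD$, and $Y$ is an integer matrix.

As in Proposition~\ref{prop:rank}, the matrix with entries $(A+pD)^{\otimes k}(u_i,u_j)\,a_ib_j$ is diagonal, and here its diagonal entries have absolute value at least $1$. The matrix with entries $X(u_i,u_j)\,a_ib_j$ differs from it by entries of absolute value at most $1/p$. In the determinant of the second matrix, the diagonal term is thus strictly larger in absolute value than every other term, so the determinant is nonzero. It follows that $M\le2^e\rank X$. A term of $X$ with $s$ factors $pD$ has rank at most $B^k2^{ns}$, which gives the bound.
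\end{proof}

\begin{thebibliography}{BBL+15}

\bibitem[ADH97]{ADH}
L.~M. Adleman, J.~DeMarrais, and M.-D.~A. Huang.
Quantum computability.
\emph{SIAM J. Comput.}, 26(5):1524--1540, 1997.

\bibitem[BBG13]{BBG}
J.~Bri\"et, H.~Buhrman, and D.~Gijswijt.
Violating the Shannon capacity of metric graphs with entanglement.
\emph{Proc. Natl. Acad. Sci. USA}, 110(48):19227--19232, 2013. arXiv:1207.1779.

\bibitem[BBL+15]{BBLPS}
J.~Bri\"et, H.~Buhrman, M.~Laurent, T.~Piovesan, and G.~Scarpa.
Entanglement-assisted zero-error source-channel coding.
\emph{IEEE Trans. Inform. Theory}, 61(2):1124--1138, 2015. arXiv:1308.4283.

\bibitem[BBPS96]{BBPS}
C.~H. Bennett, H.~J. Bernstein, S.~Popescu, and B.~Schumacher.
Concentrating partial entanglement by local operations.
\emph{Phys. Rev. A}, 53:2046--2052, 1996.

\bibitem[BDS+01]{RSP}
C.~H. Bennett, D.~P. DiVincenzo, P.~W. Shor, J.~A. Smolin, B.~M. Terhal, and W.~K. Wootters.
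Remote state preparation.
\emph{Phys. Rev. Lett.}, 87:077902, 2001.

\bibitem[Bei10]{Beigi}
S.~Beigi.
Entanglement-assisted zero-error capacity is upper-bounded by the Lov\'asz $\vartheta$ function.
\emph{Phys. Rev. A}, 82:010303, 2010.

\bibitem[CLMW10]{CLMW}
T.~S. Cubitt, D.~Leung, W.~Matthews, and A.~Winter.
Improving zero-error classical communication with entanglement.
\emph{Phys. Rev. Lett.}, 104:230503, 2010.

\bibitem[dB14]{dB}
N.~de Beaudrap.
On computation with `probabilities' modulo $k$.
arXiv:1405.7381, 2014.

\bibitem[DSW13]{DSW}
R.~Duan, S.~Severini, and A.~Winter.
Zero-error communication via quantum channels, noncommutative graphs, and a quantum Lov\'asz number.
\emph{IEEE Trans. Inform. Theory}, 59(2):1164--1174, 2013.

\bibitem[Fra86]{Frankl}
P.~Frankl.
Orthogonal vectors in the $n$-dimensional cube and codes with missing distances.
\emph{Combinatorica}, 6(3):279--285, 1986.

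\bibitem[FW81]{FW}
P.~Frankl and R.~M. Wilson.
Intersection theorems with geometric consequences.
\emph{Combinatorica}, 1(4):357--368, 1981.

\bibitem[GN08]{GN}
C.~Godsil and M.~Newman.
Coloring an orthogonality graph.
\emph{SIAM J. Discrete Math.}, 22(2):683--692, 2008.

\bibitem[GS13]{GS}
B.~Giles and P.~Selinger.
Exact synthesis of multiqubit Clifford+$T$ circuits.
\emph{Phys. Rev. A}, 87:032332, 2013. arXiv:1212.0506.

\bibitem[Hae78]{Haemers}
W.~Haemers.
An upper bound for the Shannon capacity of a graph.
\emph{Colloq. Math. Soc. J\'anos Bolyai}, 25:267--272, 1978.

\bibitem[LMM+12]{LMMOR}
D.~Leung, L.~Man\v{c}inska, W.~Matthews, M.~Ozols, and A.~Roy.
Entanglement can increase asymptotic rates of zero-error classical communication over classical channels.
\emph{Comm. Math. Phys.}, 311:97--111, 2012.

\bibitem[Lov79]{Lovasz}
L.~Lov\'asz.
On the Shannon capacity of a graph.
\emph{IEEE Trans. Inform. Theory}, 25(1):1--7, 1979.

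\bibitem[LZ21]{LZ}
Y.~Li and J.~Zuiddam.
Quantum asymptotic spectra of graphs and non-commutative graphs, and quantum Shannon capacities.
\emph{IEEE Trans. Inform. Theory}, 67(1):416--432, 2021. arXiv:1810.00744.

\bibitem[Man26]{Mancinska}
L.~Man\v{c}inska.
The right entanglement for perfect nonlocality and zero-error communication.
arXiv:2610.06512, 2026.

\bibitem[MZ04]{MZ}
M.~Mosca and C.~Zalka.
Exact quantum Fourier transforms and discrete logarithm algorithms.
\emph{Int. J. Quantum Inf.}, 2(1):91--100, 2004.

\bibitem[NO05]{NO}
H.~Nishimura and M.~Ozawa.
Uniformity of quantum circuit families for error-free algorithms.
\emph{Theoret. Comput. Sci.}, 332:487--496, 2005.

\bibitem[Ope26]{OpenAI}
OpenAI.
Exact quantum factoring over a fixed finite gate set.
Preprint, github.com/openai/math, 2026.

\bibitem[Rud26]{Rudolph}
D.~Rudolph.
Towards a universal gateset for $\mathsf{QMA}_1$.
In \emph{Proc. MFCS 2026}, LIPIcs 386, article 98, 2026.

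\bibitem[Sha56]{Shannon}
C.~E. Shannon.
The zero error capacity of a noisy channel.
\emph{IRE Trans. Inform. Theory}, 2(3):8--19, 1956.

\end{thebibliography}

\end{document}
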